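# Local Convergence of iPiano with Larger and Sharp Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Ochs' local convergence theorem for inertial descent methods, so that the decreasing energy need not be the function with the Kurdyka–Łojasiewicz (KL) property. With a new energy, this enlarges the range of step sizes for which a local minimizer of $f+g$ attracts iPiano. The minimizer may be non-isolated, $g$ only needs to be prox-regular, and the earlier growth condition is replaced by a necessary fixed point condition. For convex $g$ and Lipschitz $\nabla f$, the step size bound grows by a factor of up to two and is optimal up to a factor $5/4$. The bounds are optimal for $f\in\mathcal C^2$, and for semi-convex $g$ of negative modulus with sufficiently large inertia. As an application, inertial alternating projections converge locally for parameters that were previously used as a heuristic.

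## 1 Introduction

An algorithm can use the structure of a non-convex objective near a minimizer only if its iterates stay there. For inertial methods this is delicate, because the objective values need not decrease. Some energy must take their place, and its choice determines the admissible parameters. We study this question for iPiano [14], which minimizes $h=f+g$ by
$$
x^{k+1}\in P_\alpha g\big(x^k-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1})\big),\qquad \alpha>0,\quad \beta\in[0,1[. \tag{1}
$$
Here $P_\alpha g$ is the proximal mapping. The case $g=0$ is the Heavy-ball method [18].

Ochs [13] carried the local convergence theory of Attouch, Bolte and Svaiter [2] over to abstract inertial methods. He deduced that a local minimizer attracts iPiano if the energy $h(x)+\mathrm{const}\cdot|x-y|^2$ has the KL property and satisfies a growth condition, called (H4). For $L$-Lipschitz $\nabla f$, the step size must satisfy $\alpha(L-m)<2(1-\beta)$ if $g-\frac m2|\cdot|^2$ is convex, and $\alpha L<1-2\beta$ for general $g$.

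Other KL analyses allow several inertial terms [11], blocks [17], inexact steps [3] or locally Lipschitz gradients [7]. To our knowledge, they do not enlarge these ranges for (1). Larger steps are known under stronger assumptions. For $g=0$, Polyak [18] proved local convergence for $\alpha L<2(1+\beta)$ when the Hessian is positive definite, and Liu et al. [12] quantified the neighborhood. Kassing and Weissmann [8] obtained this range for $\mathcal C^4$ functions with the Polyak–Łojasiewicz inequality. Feng and Yuan [4] treated Nesterov's method on $\mathcal C^2$ functions with that inequality. For convex problems, see the computer-aided regions in [20] and the analysis of Heavy-ball cycles and rates in [6, 9, 16].

**Contribution.** We prove an abstract local convergence theorem that contains the one in [13]. Our main result, Theorem 10, applies it to iPiano. It needs the KL property of $h$ alone, dispenses with (H4), and gives the following ranges.

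| $f$ | $g$ | Range in [13] | New range |
|---|---|---|---|
| $\nabla f$ $L$-Lipschitz | convex | $\alpha L<2(1-\beta)$ | $\alpha L<2(1-\beta)\frac{(1+\beta)^2}{1+\beta^2}$ |
| $\nabla f$ $L$-Lipschitz | modulus $m\in\,]-L,0[$ | $\alpha<\frac{2(1-\beta)}{L-m}$ | $\alpha<\frac{4L(1-\beta)}{L^2-4Lm-m^2}$, if $\beta\ge\frac{L+m}{L-m}$ |
| $\mathcal C^2$, $\nabla^2f(x^*)\preceq LI$ | modulus $m>-L$ | $\alpha(L-m)<2(1-\beta)$ | $\alpha(L-m)<2(1+\beta)$ and $\beta<1+\alpha m$ |
| $\frac12\operatorname{dist}(\cdot,S_1)^2$ | indicator of $S_0$ | $\alpha<1-2\beta$ | $\alpha<2(1-\beta)(1+\beta)^2$ |

In the last column, $m$ only has to be a local constant of prox-regularity. In the last row, the sets are prox-regular at a common point. Counterexamples show that the second and third rows are optimal, and that the first is optimal up to a factor $5/4$. We also obtain a global convergence theorem.

The proofs rest on the energy
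$$
f(x)-t\langle\nabla f(x),x-y\rangle+(1-t)g(x)+t\,g(y)+\mathrm{const}\cdot|x-y|^2 ,
$$
which is the classical one for $t=0$. For $g=0$ and convex $f$, such cross terms appear in [12, 15]. Combining inequalities at several time lags is the idea behind Zames–Falb multipliers [9, 16], and testing with $x^{k+1}-x^{k-1}$ is classical for leapfrog schemes. We match the cross term with an average of two values of the non-smooth term. We then show that the resulting energy is locally minimal even when $\operatorname{dom}g$ is not convex.

**Outline.** Section 2 collects the tools. Section 3 proves the abstract theorem, and Section 4 treats iPiano and the sharpness of its step sizes. Section 5 turns to averaged and alternating methods.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for the closed ball and $\partial$ for the limiting subdifferential. We set $\|\partial g(x)\|_-:=\inf\{|v|:v\in\partial g(x)\}$. If $f$ is $\mathcal C^1$ near $x$, then $\partial(f+g)(x)=\nabla f(x)+\partial g(x)$.

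Let $g$ be proper and lower semi-continuous (lsc). The Moreau envelope $e_\alpha g(x)$ and the proximal mapping $P_\alpha g(x)$ are the infimum and the set of minimizers of $g+\frac1{2\alpha}|\cdot-x|^2$. The threshold $\lambda_g$ is the supremum of those $\alpha$ for which $e_\alpha g$ is finite somewhere. We use the following part of [19, Theorem 1.25].

**(F)** If $0<\alpha<\lambda_g$, then $e_\alpha g$ is finite and continuous, and $P_\alpha g$ has non-empty values. If $\xi^j\to\xi$ and $x^j\in P_\alpha g(\xi^j)$, then $(x^j)$ is bounded and its cluster points lie in $P_\alpha g(\xi)$.

**Definition 1 (KL property).** A proper lsc function $\mathcal F$ has the KL property at $z^*$ if there are $\eta>0$, a neighborhood $U$ of $z^*$ and a continuous concave $\varphi\colon[0,\eta[\,\to\mathbb R_+$ with $\varphi(0)=0$, which is $\mathcal C^1$ with $\varphi'>0$ on $]0,\eta[$, such that
$$
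\varphi'(\mathcal F(z)-\mathcal F(z^*))\,\|\partial\mathcal F(z)\|_-\ge1\quad\text{for all } z\in U\text{ with }0<\mathcal F(z)-\mathcal F(z^*)<\eta .
$$
It has exponent $\theta\in\,]0,1]$ if one can take $\varphi(s)=cs^\theta$. A KL function has the property at every point of its domain.

Proper lsc semi-algebraic functions are KL functions; see [2].

**Definition 2 (curvature bounds).** Let $V$ be convex, $L\in\mathbb R$ and $\delta\geq0$. A function $f$ is *of class $(L,\delta)$ on $V$* if it is $\mathcal C^1$ near $V$, its gradient is Lipschitz on $V$, and the following holds for all $x\ne y$ in $V$. The almost everywhere defined second derivative $c(s)$ of $s\mapsto f(x+s(y-x))/|y-x|^2$ on $[0,1]$ satisfies
$$
\operatorname{ess\,sup}c\le L,\qquad \operatorname{ess\,sup}c-\operatorname{ess\,inf}c\le\delta .
$$

A function with $L$-Lipschitz gradient is of class $(L,2L)$. If $f$ is $\mathcal C^2$ near $x^*$ and $\nabla^2f(x^*)\preceq LI$, then for each $\epsilon>0$ it is of class $(L+\epsilon,2\epsilon)$ on some ball around $x^*$.

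**Lemma 3 (weighted descent lemma).** If $f$ is of class $(L,\delta)$ on $V$, then for $x,y\in V$ and $t\in[0,\frac12]$,
$$
f(y)-f(x)\le\langle(1-t)\nabla f(x)+t\nabla f(y),y-x\rangle+\tfrac12\big((1-2t)L+t^2\delta\big)|y-x|^2 .
$$

*Proof.* The left side minus the inner product equals $|y-x|^2\int_0^1(1-t-s)c(s)\,ds$. Let $\overline c$ and $\underline c$ be the essential supremum and infimum of $c$. Splitting at $s=1-t$ bounds the integral by
$$
\tfrac12\big((1-t)^2\overline c-t^2\underline c\big)=\tfrac12\big((1-2t)\overline c+t^2(\overline c-\underline c)\big).\qquad\square
$$

## 3 Abstract Local Convergence for KL Functions

Our energy need not satisfy the relative error condition of [13], and we do not want to assume that it has the KL property. We therefore separate the energy from the KL function, as is done for global convergence in [3]. The summation argument follows [2, 14].

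Let $\mathcal F$ be proper and lsc with the KL property at $z^*$. Fix $a,\rho>0$ and $b\ge1$. For points $(z^k)_{k\ge0}$ and real numbers $(E_k)_{k\ge0}$, put
$$
\Delta_k:=|z^k-z^{k-1}|,\qquad F_k:=\max\{\mathcal F(z^k)-\mathcal F(z^*),0\}.
$$
The following conditions are required only for those $k$ with $z^0,\dots,z^k\in B_\rho(z^*)$.

- **(A1)** $0\le E_{k+1}\le E_k-a\Delta_{k+1}^2$.
- **(A2)** $\|\partial\mathcal F(z^k)\|_-\le b(\Delta_k+\Delta_{k-1})$, if $k\ge2$.
- **(A3)** $E_k\le b(F_k+F_{k-1}+\Delta_k^2)$, if $k\ge1$.
- **(A4)** $F_k\le bE_k$.

Let $U,\eta,\varphi$ be as in Definition 1. Decreasing $\rho$, we may assume $B_\rho(z^*)\subset U$. Define $D_k:=\Delta_k+\Delta_{k-1}+\Delta_{k-2}$ and
$$
\psi(s):=3b^2\varphi\Big(\frac s{3b}\Big)+2\sqrt{3bs},\qquad \Psi(s):=6\sqrt{s/a}+\frac3a\psi(s).
$$

**Lemma 4 (length estimate).** Assume (A1)–(A3). Suppose $z^0,\dots,z^n\in B_\rho(z^*)$ and $E_0,F_0,\dots,F_n<\eta$. Then
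$$
\psi'(E_k)D_k\ge1\quad\text{for }3\le k\le n\text{ with }E_k>0, \tag{2}
$$
$$
\sum_{k=K+1}^{n+1}\Delta_k\le\Psi(E_K)\quad\text{for }0\le K\le n. \tag{3}
$$

*Proof.* Let $s=E_k/(3b)>0$, so that $\psi'(E_k)=b\varphi'(s)+s^{-1/2}$. By (A3), one of $F_k,F_{k-1},\Delta_k^2$ is at least $s$. If $\Delta_k^2\geq s$, then $s^{-1/2}D_k\ge1$. If $F_j\ge s$ for some $j\in\{k-1,k\}$, then the KL inequality, (A2) and concavity give $1\le b\varphi'(F_j)D_k\le b\varphi'(s)D_k$. This proves (2).

For $3\le k\le n$, we obtain from (A1), (2) and the concavity of $\psi$ that
$$
a\Delta_{k+1}^2\le D_k\big(\psi(E_k)-\psi(E_{k+1})\big).
$$
This also holds if $E_k=0$, since both sides then vanish. Hence
$$
\Delta_{k+1}\le\tfrac16D_k+\tfrac3{2a}\big(\psi(E_k)-\psi(E_{k+1})\big).
$$
Let $3\le J\le n$ and $S=\sum_{k=J+1}^{n+1}\Delta_k$. Since $\sum_{k=J}^nD_k\le3(S+D_J)$, summation gives $S\le D_J+\frac3a\psi(E_J)$.

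By (A1), each term on the left of (3) is at most $\sqrt{E_K/a}$. This proves (3) if $K+3>n$. Otherwise, use this bound for the first three terms, and the bound on $S$ with $J=K+3$ for the rest. $\square$

**Theorem 5 (abstract local convergence).** Let $z^*$ be a local minimizer of $\mathcal F$. For every $r>0$ there are $u,\mu>0$ with the following property. Every sequence satisfying (A1)–(A4), $z^0\in B_u(z^*)$ and $E_0<\mu$ stays in $B_r(z^*)$, has finite length, and converges to a local minimizer $\bar z$. Moreover, $\mathcal F(z^k)\to\mathcal F(\bar z)=\mathcal F(z^*)$.

*Proof.* We may assume that $r\le\rho$ and $\mathcal F\ge\mathcal F(z^*)$ on $B_{2r}(z^*)$. Choose $u,\mu$ with $b\mu<\eta$ and $u+\Psi(\mu)\le r$.

Suppose $z^0,\dots,z^n\in B_r(z^*)$. By (A4) and (A1), $F_k\le bE_0<\eta$ for $k\le n$. Then (3) gives $|z^{n+1}-z^*|\le u+\Psi(\mu)\le r$. By induction the sequence stays in $B_r(z^*)$, and by (3) it has finite length. Let $\bar z$ be its limit.

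Since $D_k\to0$, (2) forces $E_k\to0$, and (A4) gives $\mathcal F(z^k)\to\mathcal F(z^*)$. Lower semi-continuity yields $\mathcal F(\bar z)\le\mathcal F(z^*)$. As $B_r(\bar z)\subset B_{2r}(z^*)$, equality holds and $\bar z$ is a local minimizer. $\square$

*Remark.* Theorem 5 contains the abstract local convergence theorem of [13]. There $z^k=(x^k,x^{k-1})$, and one takes $E_k=\mathcal F(z^k)+\mathcal F(z^{k+1})-2\mathcal F(z^*)$. Conditions (H1) and (H2) of [13] give the descent in (A1), as well as (A2) and (A3). As shown there, (H4) implies $\mathcal F(z^{k+1}),\mathcal F(z^{k+2})\ge\mathcal F(z^*)$ when $z^k$ and its value are close to $z^*$ and its value. This gives $E_{k+1}\geq0$ and (A4).

The usual rates [1, 5] are retained.

**Theorem 6 (convergence rates).** In Theorem 5, let $\varphi(s)=cs^\theta$. If $\theta\ge\frac12$, then $(z^k)$ and $(\mathcal F(z^k))$ converge R-linearly. If $\theta<\frac12$, then $F_k=O(k^{-1/(1-2\theta)})$ and $|z^k-\bar z|=O(k^{-\theta/(1-2\theta)})$.

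*Proof.* If some $E_k$ vanishes, the sequence is eventually constant. Otherwise let $\theta'=\min\{\theta,\frac12\}$, $q=1-2\theta'$ and $s_j=E_{3j}$. Since $\psi'(s)=O(s^{\theta'-1})$, (2) and (A1) give $s_j^{1+q}\le C(s_{j-1}-s_j)$ for some $C>0$.

For $q=0$ this is linear decay. For $q>0$, the difference $s_j^{-q}-s_{j-1}^{-q}$ is at least $q2^{-1-q}/C$ if $s_{j-1}\le2s_j$, and at least $(2^q-1)s_0^{-q}$ otherwise. Thus $E_k=O(k^{-1/q})$. Finally, $F_k\le bE_k$ and $|z^k-\bar z|\le\Psi(E_k)=O(E_k^{\theta'})$. $\square$

## 4 Convergence of iPiano

Let $f\colon\mathbb R^N\to\mathbb R$ be continuous, let $g$ be proper and lsc, and let $h=f+g$.

**Assumption 7.** The point $x^*\in\operatorname{dom}g$ minimizes $h$ on $V=B_\varepsilon(x^*)$ for some $\varepsilon>0$, and the following hold.

1. The function $f$ is of class $(L,\delta)$ on $V$. We put $v^*:=-\nabla f(x^*)$.
2. There is $m\in\mathbb R$ such that
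$$
g(y)\ge g(x)+\langle v,y-x\rangle+\tfrac m2|y-x|^2 \tag{4}
$$
for all $y\in V$ and all *admissible* pairs $(x,v)$. These are the pairs with $x\in V$, $v\in\partial g(x)$, $|v-v^*|\le\varepsilon$ and $g(x)\le g(x^*)+\varepsilon$.

Item 2 is prox-regularity of $g$ at $x^*$ for $v^*$ [19, Definition 13.27], with the constant made explicit. It holds whenever $g-\frac m2|\cdot|^2$ is convex. The assumption persists when $\varepsilon$ is decreased. We write $h^*=h(x^*)$ and let $\Lambda$ be a Lipschitz constant of $\nabla f$ on $V$.

Our step size condition is that **there exists $t\in[0,\frac12[$ with**
$$
\begin{aligned}
\omega&:=\beta-t(1+\beta+\alpha m)\ge0,\\
\gamma&:=2(1-\beta+\alpha m)-\alpha\big((1-2t)(L+m)+t^2\delta\big)>0 .
\end{aligned}\tag{S}
$$
For $t=0$ this is the condition $\alpha(L-m)<2(1-\beta)$ of [13]. We abbreviate
$$
\tau:=1+\beta+\alpha m,\qquad c_1:=1-\beta+\alpha m,\qquad c_2:=2(1+\beta)-\alpha(L-m).
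$$
From $\tau=c_1+2\beta$ and $c_2=2\tau-\alpha(L+m)$ we get
$$
(1-2t)c_2=\gamma+4\omega+\alpha\delta t^2. \tag{5}
$$
In particular, (S) implies $c_2>0$.

### 4.1 The Energy

Suppose Assumption 7 and (S) hold. With $\kappa:=\beta-t(1-\beta+2\alpha m)$, define for $x,y\in V\cap\operatorname{dom}g$
$$
H(x,y):=f(x)-t\langle\nabla f(x),x-y\rangle+(1-t)g(x)+t\,g(y)+\frac\kappa{2\alpha}|x-y|^2 .
$$
Since $\nabla f$ is Lipschitz, there is a constant $C$ with
$$
\big|H(x,y)-(1-t)h(x)-t\,h(y)\big|\le C|x-y|^2. \tag{6}
$$
Write $d^k=x^k-x^{k-1}$. Fermat's rule for (1) gives
$$
v^{k+1}:=-\nabla f(x^k)-\tfrac1\alpha(d^{k+1}-\beta d^k)\in\partial g(x^{k+1}). \tag{7}
$$
Hence, if $x^k,x^{k+1}\in V$,
$$
\|\partial h(x^{k+1})\|_-\le|v^{k+1}+\nabla f(x^{k+1})|\le\big(\Lambda+\tfrac1\alpha\big)|d^{k+1}|+\tfrac\beta\alpha|d^k|. \tag{8}
$$

**Lemma 8 (descent).** If $x^{k-1},x^k\in V\cap\operatorname{dom}g$ and $(x^{k+1},v^{k+1})$ is admissible, then
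$$
H(x^{k+1},x^k)\le H(x^k,x^{k-1})-\frac\gamma{2\alpha}|d^{k+1}|^2-\frac\omega{2\alpha}|d^{k+1}-d^k|^2 .
$$

*Proof.* Let $d=d^{k+1}$, $p=d^k$ and $w=(1-t)d+tp$. The terms of $H$ that contain $g$ change by
$$
(1-2t)\big(g(x^{k+1})-g(x^k)\big)+t\big(g(x^{k+1})-g(x^{k-1})\big).
$$
By (4) with $y=x^k$ and $y=x^{k-1}$, this is at most
$$
\langle v^{k+1},w\rangle-\tfrac m2\big((1-2t)|d|^2+t|d+p|^2\big).
$$
The terms that contain $f$ change by
$$
f(x^{k+1})-f(x^k)-t\langle\nabla f(x^{k+1}),d\rangle+t\langle\nabla f(x^k),p\rangle .
$$
By Lemma 3, this is at most $\langle\nabla f(x^k),w\rangle+\frac12((1-2t)L+t^2\delta)|d|^2$.

We add these bounds and use (7). It follows that $2\alpha\big(H(x^{k+1},x^k)-H(x^k,x^{k-1})\big)$ is at most
$$
\begin{aligned}
&\alpha\big((1-2t)L+t^2\delta\big)|d|^2-2\langle d-\beta p,w\rangle\\
&\qquad-\alpha m\big((1-2t)|d|^2+t|d+p|^2\big)+\kappa\big(|d|^2-|p|^2\big).
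\end{aligned}
$$
The coefficients of this quadratic form are
$$
\begin{aligned}
\langle d,p\rangle:&\quad 2\beta(1-t)-2t-2\alpha mt=2\omega,\\
|p|^2:&\quad 2\beta t-\alpha mt-\kappa=-\omega,\\
|d|^2:&\quad \alpha\big((1-2t)L+t^2\delta\big)-(2+\alpha m)(1-t)+\kappa=-\gamma-\omega .
\end{aligned}
$$
So it equals $-\gamma|d|^2-\omega|d-p|^2$. $\square$

Because of the cross term, it is not evident that $H\ge h^*$. For convex $g$, one would compare $H(x,y)$ with the value of $h$ at $(1-t)x+ty$. In general this point lies outside $\operatorname{dom}g$, and we use a proximal point of it instead.

**Lemma 9 (comparison).** There are $\varepsilon'\in\,]0,\varepsilon]$ and $b\ge1$ such that, for $x,y\in B_{\varepsilon'}(x^*)\cap\operatorname{dom}g$,
$$
0\le\tfrac1b\big(h(x)-h^*\big)\le H(x,y)-h^*\le b\big(h(x)+h(y)-2h^*+|x-y|^2\big).
$$

*Proof.* The upper bound follows from (6). For $t=0$ the lower bound is clear, because $\kappa=\beta\ge0$. Let $t>0$ and $w=(1-t)x+ty$. We first show that, for small $\varepsilon'$,
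$$
f(w)+(1-t)g(x)+t\,g(y)\ge h^*+\tfrac m2t(1-t)|x-y|^2. \tag{9}
$$

Let $\sigma=\Lambda+|m|+1$, and let $\xi$ minimize the lsc function $h+\frac\sigma2|\cdot-w|^2$ on the compact set $V$. Comparison with $x^*$ gives
$$
|\xi-w|\le|x^*-w|,\qquad 0\le h(\xi)-h^*\le\tfrac\sigma2|x^*-w|^2 .
$$
For small $\varepsilon'$, the point $\xi$ is therefore interior to $V$, and $v:=\sigma(w-\xi)-\nabla f(\xi)\in\partial g(\xi)$. The same bounds show that $(\xi,v,g(\xi))\to(x^*,v^*,g(x^*))$ as $w\to x^*$. So $(\xi,v)$ is admissible for small $\varepsilon'$.

Apply (4) at $(\xi,v)$ to the points $x$ and $y$, and average:
$$
(1-t)g(x)+t\,g(y)\ge g(\xi)+\langle v,w-\xi\rangle+\tfrac m2\big(|w-\xi|^2+t(1-t)|x-y|^2\big).
$$
Now add $f(w)\ge f(\xi)+\langle\nabla f(\xi),w-\xi\rangle-\frac\Lambda2|w-\xi|^2$. The resulting coefficient of $|w-\xi|^2$ is $\sigma+\frac{m-\Lambda}2\ge0$, and $h(\xi)\ge h^*$. This proves (9).

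Lemma 3 with weight $0$ gives
$$
f(w)\le f(x)-t\langle\nabla f(x),x-y\rangle+\tfrac L2t^2|x-y|^2 .
$$
Together with (9), this yields $2\alpha(H(x,y)-h^*)\ge\nu|x-y|^2$, where
$$
\nu:=\kappa+\alpha mt(1-t)-\alpha Lt^2=\beta-tc_1-t^2\alpha(L+m)=(1+2t)\omega+t^2c_2>0 .
$$
Finally, (6) and $h(y)\ge h^*$ give
$$
(1-t)(h(x)-h^*)\le H(x,y)-h^*+C|x-y|^2\le\big(1+2\alpha C/\nu\big)\big(H(x,y)-h^*\big).\qquad\square
$$

### 4.2 Local and Global Convergence Results

We say that $x^*$ *attracts* iPiano if for every $r>0$ there is $u>0$ with the following property. Every sequence (1) with $x^{-1},x^0\in B_u(x^*)$ stays in $B_r(x^*)$, has finite length, and converges to a local minimizer $\bar x$ of $h$, with $h(x^k)\to h(\bar x)=h^*$. No bound on $h(x^0)$ is imposed.

**Theorem 10 (local convergence of iPiano).** Suppose Assumption 7 and (S) hold, $\alpha<\lambda_g$, and $h$ has the KL property at $x^*$. Then $x^*$ attracts iPiano if and only if
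$$
P_\alpha g\big(x^*-\alpha\nabla f(x^*)\big)=\{x^*\}. \tag{P}
$$
In that case, if $h$ has exponent $\theta$ at $x^*$, the rates of Theorem 6 hold for $x^k$ and $h(x^k)$.

*Proof.* Suppose (P) fails. By (F), the initialization $x^{-1}=x^0=x^*$ allows some $x^1\ne x^*$, so $x^*$ does not attract.

Now assume (P). As $(x^k,x^{k-1})\to(x^*,x^*)$, the argument $\xi$ of $P_\alpha g$ in (1) tends to $x^*+\alpha v^*$. By (F) and (P), uniformly in the choice of $x^{k+1}$,
$$
x^{k+1}\to x^*,\qquad v^{k+1}\to v^*,\qquad g(x^{k+1})=e_\alpha g(\xi)-\tfrac1{2\alpha}|x^{k+1}-\xi|^2\to g(x^*). \tag{10}
$$
Hence there is $\rho\in\,]0,\varepsilon']$ such that, whenever $x^{k-1},x^k\in B_\rho(x^*)$, the pair $(x^{k+1},v^{k+1})$ is admissible and $x^{k+1}\in B_{\varepsilon'}(x^*)$.

Apply (10) twice. If $x^{-1},x^0$ are close enough to $x^*$, then $x^1,x^2\in\operatorname{dom}g$ are as close to $x^*$ as we wish, and $H(x^2,x^1)$ is as close to $h^*$ as we wish. Put
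$$
\mathcal F=h,\qquad z^k=x^{k+2},\qquad E_k=H(x^{k+2},x^{k+1})-h^*.
$$
Lemmas 8 and 9 give (A1) with $a=\gamma/(2\alpha)$. For $b$ large enough, (8) gives (A2), and Lemma 9 gives (A3) and (A4). The constants do not depend on the sequence, so Theorems 5 and 6 apply. The induction in Theorem 5 also shows that the iterates never leave the region where (1) is defined. $\square$

*Remark.* Both (P) and $\alpha<\lambda_g$ are automatic if $g-\frac m2|\cdot|^2$ is convex and $1+\alpha m>0$. Indeed, the proximal problem is then strongly convex and $v^*\in\partial g(x^*)$. If $L+m\ge0$, then (S) already implies $c_1>0$, and hence $1+\alpha m>0$. Both conditions are also automatic if $g$ is an indicator function and $v^*=0$.

*Remark.* Without item 2 of Assumption 7, the theorem remains true for $\alpha L<1-2\beta$, which is (S) with $t=0$ and $m=-1/\alpha$. For this $m$, inequality (4) at $(x^{k+1},v^{k+1})$ restates the minimality of the proximal point. For $t=0$, Lemma 9 does not use (4). Thus every parameter range in [13, Table 1] is covered.

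**Corollary 11 (explicit step sizes).** Let $x^*$ be a local minimizer of $h$ with the KL property, and let $L>0$. Assume item 2 of Assumption 7, $\alpha<\lambda_g$ and (P). Then $x^*$ attracts iPiano in each of the following cases.

1. $\nabla f$ is $L$-Lipschitz near $x^*$, $m=0$, and
$$\alpha L<2(1-\beta)\frac{(1+\beta)^2}{1+\beta^2}.$$
2. $\nabla f$ is $L$-Lipschitz near $x^*$, $-L<m<0$, $\beta\ge\frac{L+m}{L-m}$, and
$$\alpha<\frac{4L(1-\beta)}{L^2-4Lm-m^2}.$$
3. $f$ is $\mathcal C^2$ near $x^*$, $\nabla^2f(x^*)\preceq LI$, and
$$\alpha(L-m)<2(1+\beta),\qquad \beta<1+\alpha m.$$

*Proof.* If $c_1>0$, then $t=\beta/\tau$ lies in $[0,\frac12[$ and gives $\omega=0$. By (5), $\tau^2\gamma=\tau c_1c_2-\alpha\beta^2\delta$. So (S) holds whenever
$$
c_1>0\quad\text{and}\quad\big((1+\alpha m)^2-\beta^2\big)\big(2(1+\beta)-\alpha(L-m)\big)>\alpha\beta^2\delta. \tag{11}
$$
For $m=0$, this reads
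$$
\alpha<\frac{2(1-\beta)(1+\beta)^2}{(1-\beta^2)L+\beta^2\delta}. \tag{12}
$$
Case 1 is (12) with $\delta=2L$. In case 3 we have $c_1,c_2>0$, so (11) holds for the class $(L+\epsilon,2\epsilon)$ when $\epsilon$ is small.

In case 2, take $\delta=2L$ and $t=\frac{L+m}{2L}<\frac12$. Then $\omega\ge\beta-t(1+\beta)\ge0$, and
$$
\gamma=2c_1-\alpha\frac{L^2-m^2}{2L}.
$$
This is positive exactly under the stated bound on $\alpha$. $\square$

**Theorem 12 (global convergence of iPiano).** Let $f$ be of class $(L,\delta)$ on $\mathbb R^N$, let $g-\frac m2|\cdot|^2$ be convex, and let $h$ be a coercive KL function. Under (S), every sequence (1) has finite length and converges to a critical point of $h$.

*Proof.* Now (4) holds for all $x,y$ and all $v\in\partial g(x)$. By Jensen's inequality, (9) holds globally with $h^*=\min h$. So Lemmas 8 and 9 hold globally. For $k\geq2$, the values $H_k:=H(x^k,x^{k-1})$ therefore decrease and are bounded below, $d^k\to0$, and $h(x^k)$ is bounded. By coercivity and (7), $(x^k)$ and $(v^k)$ are bounded.

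Applying (4) in both directions gives $g(x^k)-g(x^{k-1})\to0$. Hence $H_k-h(x^k)\to0$ by (6). Let $x^{k_j}\to\bar x$. Lower semi-continuity and (4) with $y=\bar x$ give $h(x^{k_j})\to h(\bar x)$. Thus $H_k\downarrow h(\bar x)$ and $h(x^k)\to h(\bar x)$.

Take $\mathcal F=h$, $z^*=\bar x$, $z^k=x^{k_j+k}$ and $E_k=H_{k_j+k}-h(\bar x)$. Conditions (A1)–(A3) follow from Lemma 8, (8) and (6). For large $j$ we have $E_0<\eta$, $F_k<\eta$ for all $k$, and $|z^0-\bar x|+\Psi(E_0)\le\rho$. By Lemma 4 and induction, $(z^k)$ stays in $B_\rho(\bar x)$ and has finite length. Its limit is $\bar x$. By (8) and the closedness of the limiting subdifferential, $0\in\partial h(\bar x)$. $\square$

### 4.3 Sharpness of the Step Sizes

The second example below uses cycles on the roots of unity, which come from the work of Goujaud, Taylor and Dieuleveut [6]. A local counterexample needs such cycles arbitrarily close to a minimizer with the KL property. We achieve this with a homogeneous objective.

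**Theorem 13 (failure of attraction).** Let $L>0$, $m>-L$ and $1+\alpha m>0$. Suppose that

1. $c_1\le0$ or $c_2\le0$, or
2. $0<c_1<\alpha\frac{L^2-m^2}{4L}$.

Then, for $g=\frac m2|\cdot|^2$, there is a function $f$ with $L$-Lipschitz gradient such that $0$ is the unique global minimizer of $h$ and has KL exponent $\frac12$, but does not attract iPiano. In case 1, $f$ is quadratic.

*Proof.* *Case 1.* Take $f(x)=\frac L2x^2$ on $\mathbb R$. Then (1) is a linear recursion with characteristic polynomial
$$
\chi(\zeta)=(1+\alpha m)\zeta^2-(1+\beta-\alpha L)\zeta+\beta .
$$
We have $\chi(1)=\alpha(L+m)>0$, so $0$ is the only possible limit. If $\chi(-1)=c_2\le0$, there is a real root $\le-1$. If $c_1\le0$, the product of the roots is at least $1$. In both cases the roots can be labeled so that $|\zeta_1|\ge1$ and $\zeta_2\ne1$. For $x^{-1}=x^0\ne0$, the quantity $x^k-\zeta_2x^{k-1}=\zeta_1^k(1-\zeta_2)x^0$ does not tend to $0$.

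*Case 2.* Here $|m|<L$. Put $q=\frac{L-m}{2L}\in\,]0,1[$. Let $W$ be the $1$-periodic $\mathcal C^1$ function with $W(0)=0$ whose derivative is affine on $[0,q]$ and on $[q,1]$, with
$$
W'(0)=W'(1)=-1,\qquad W'(q)=1 .
$$
It exists because this derivative has mean zero. We have $W\ge-q/4$, and $W''$ takes the values $\frac{4L}{L-m}$ and $-\frac{4L}{L+m}$.

For an integer $K\geq3$ and $\vartheta=2\pi/K$, define on $\mathbb R^2=\mathbb C$
$$
h(re^{is}):=r^2\Phi(s),\qquad \alpha\Phi(s):=\tfrac\tau2(1-\cos\vartheta)+c_1\vartheta\sin\vartheta\;W(s/\vartheta),
$$
and let $f=h-g$. Since $\vartheta\sin\vartheta\le2(1-\cos\vartheta)$ and $\tau\ge c_1$,
$$
\alpha\Phi\ge\tfrac12(1-\cos\vartheta)(\tau-qc_1)>0 .
$$
So $0$ is the unique global minimizer. The function $h$ is $\mathcal C^1$, with $\nabla h(x)=(2\Phi(s)+i\Phi'(s))x$ at $x=re^{is}$. Hence $|\nabla h|^2\ge4(\min\Phi)\,h$, which is the KL inequality with exponent $\frac12$.

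Off finitely many rays, the Hessian of $h$ in the polar frame is
$$
\begin{pmatrix}2\Phi&\Phi'\\ \Phi'&2\Phi+\Phi''\end{pmatrix},\qquad \Phi''(s)=\frac{c_1}{\alpha}\,\frac{\sin\vartheta}{\vartheta}\,W''(s/\vartheta).
$$
As $K\to\infty$, both $\Phi$ and $\Phi'$ tend to $0$ uniformly. By the hypothesis of case 2, the number $0$ and the values of $\Phi''$ lie in a compact subset of $]m-L,m+L[$ that is independent of $K$. So for large $K$ we have $\|\nabla^2f\|\le L$ off these rays. Since $\nabla f$ is continuous, it is $L$-Lipschitz.

The iteration (1) reads
$$
(1+\alpha m)x^{k+1}+\beta x^{k-1}=\tau x^k-\alpha\nabla h(x^k).
$$
For every $r>0$, it is solved by $x^k=re^{ik\vartheta}$. Indeed, $\Phi$ is $\vartheta$-periodic, and
$$
(1+\alpha m)e^{i\vartheta}+\beta e^{-i\vartheta}=\tau\cos\vartheta+ic_1\sin\vartheta=\tau-\alpha\big(2\Phi(0)+i\Phi'(0)\big).
$$
Thus every neighborhood of $0$ contains a non-constant periodic orbit. $\square$

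These examples satisfy (P) and $\alpha<\lambda_g$. The orbits in case 2 start with $x^{-1}\ne x^0$, as our definition of attraction allows. They have three consequences for Corollary 11.

- **Case 3 is exact** among parameters with $m>-L$ and $1+\alpha m>0$, because its condition is $c_1,c_2>0$.
- **The bound in case 2 cannot be increased.** At the bound, $c_1=\alpha\frac{L^2-m^2}{4L}>0$, and so $1+\alpha m>0$. Theorem 13 applies to every larger $\alpha<1/|m|$.
- **Case 1 is optimal up to a factor $5/4$.** For $m=0$, attraction can fail once $\alpha L>\min\{2(1+\beta),4(1-\beta)\}$. The ratio of this number to our bound is
$$
\min\Big\{\frac{1+\beta^2}{1-\beta^2},\ 1+\Big(\frac{1-\beta}{1+\beta}\Big)^2\Big\}\le\frac54 .
$$
The ratio tends to $1$ as $\beta\to0$ and as $\beta\to1$. For $\beta=0.9$ it is below $1.003$.

## 5 Inertial Averaged and Alternating Methods

As observed in [13], iPiano with $f=\frac1M\sum_{i=1}^Me_\lambda f_i$ takes the form
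$$
x^{k+1}\in P_\alpha g\Big(\big(1-\tfrac\alpha\lambda\big)x^k+\frac\alpha{\lambda M}\sum_{i=1}^MP_\lambda f_i(x^k)+\beta(x^k-x^{k-1})\Big) \tag{13}
$$
wherever
$$
\nabla e_\lambda f_i=\lambda^{-1}(I-P_\lambda f_i). \tag{14}
$$
This is the averaged method for $g=0$ and the alternating method for $M=1$.

Suppose $f_i$ is proper, lsc, prox-bounded, and prox-regular at $x^*$ for the subgradient $0$. By [19, Proposition 13.37], for every small $\lambda$ there is a neighborhood of $x^*$ on which $P_\lambda f_i$ is single-valued and Lipschitz, and on which (14) holds.

### 5.1 iPiano on Moreau Envelopes

**Proposition 14 (inertial proximal minimization).** Let the $f_i$ be proper and lsc with $0<\lambda<\lambda_{f_i}$. Suppose that near $x^*$ each $P_\lambda f_i$ is single-valued and $\ell$-Lipschitz, and that (14) holds there. Let $g$ be proper, lsc and convex. Let $x^*$ be a local minimizer of $g+\frac1M\sum_ie_\lambda f_i$ with the KL property. Then $x^*$ attracts (13) if
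$$
\frac\alpha\lambda<2(1-\beta)\frac{(1+\beta)^2}{1+(\ell-1)\beta^2}.
$$

*Proof.* Proximal mappings are monotone, as one sees by adding the two minimality inequalities. Hence, near $x^*$,
$$
\tfrac{1-\ell}\lambda|x-y|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le\tfrac1\lambda|x-y|^2 .
$$
So $f$ is of class $(1/\lambda,\ell/\lambda)$. Apply Theorem 10 with (12). $\square$

In the setting of [13], the gradients (14) are $\lambda^{-1}$-Lipschitz, so one can take $\ell\le2$. Our range then strictly contains the range $\alpha/\lambda<2(1-\beta)$ obtained there, for every $\beta>0$.

**Proposition 15 (inertial projection methods).** Let $S_0,\dots,S_M$ be closed semi-algebraic sets that are prox-regular at a common point $x^*$. Assume that either

1. $\alpha<2(1-\beta)(1+\beta)^2$, or
2. $\alpha<2(1+\beta)$, and $S_1,\dots,S_M$ are $\mathcal C^2$ manifolds near $x^*$.

If $x^{-1},x^0$ are close enough to $x^*$, then the sequence
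$$
x^{k+1}\in\operatorname{proj}_{S_0}\Big((1-\alpha)x^k+\frac\alpha M\sum_{i=1}^M\operatorname{proj}_{S_i}(x^k)+\beta(x^k-x^{k-1})\Big)
$$
stays in any prescribed neighborhood of $x^*$, has finite length, and converges to a point of $\bigcap_{i=0}^M S_i$.

*Proof.* Let $g$ be the indicator function of $S_0$ and $f=\frac1{2M}\sum_{i\ge1}\operatorname{dist}(\cdot,S_i)^2$. Then $h$ is semi-algebraic and $x^*$ is a global minimizer with value $0$. Projections do not depend on $\lambda$, so (14) holds near $x^*$ with $\lambda=1$. Moreover, $v^*=0$, $\lambda_g=\infty$, and (P) holds.

Prox-regularity of $S_i$ gives $\epsilon>0$ such that
$$
\langle v,y-x\rangle\le\tfrac\epsilon2|y-x|^2 \tag{15}
$$
for $x,y\in S_i$ near $x^*$ and all sufficiently short normal vectors $v$ to $S_i$ at $x$. The normal vectors form a cone. So $\epsilon$ can be made arbitrarily small by restricting $|v|$ further. For $i=0$, this is (4) with $m=-\epsilon$.

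For $i\ge1$, let $x,x'$ be projections onto $S_i$ of points $w,w'$ near $x^*$. Adding (15) for the normal vectors $w-x$ and $w'-x'$ gives
$$
(1-\epsilon)|x-x'|^2\le\langle w-w',x-x'\rangle .
$$
The projection is therefore $(1-\epsilon)^{-1}$-Lipschitz near $x^*$. As in Proposition 14, $f$ is of class $(1,(1-\epsilon)^{-1})$ there.

In case 1, the strict inequalities (11) hold for $(L,\delta,m)=(1,1,0)$. They persist for small $\epsilon$, and Theorem 10 applies.

In case 2, the projections onto $S_1,\dots,S_M$ are $\mathcal C^1$ near $x^*$ (see [10]). So $f$ is $\mathcal C^2$ there, with $\nabla^2f(x^*)\preceq I$. Case 3 of Corollary 11 applies with $m=-\epsilon$ and $\epsilon$ small. $\square$

### 5.2 Application: A Low-rank Feasibility Problem

The experiment in [13], taken from [10], seeks a matrix of rank $R$ in an affine space $S_1$. One of the methods tested is the inertial alternating projection method with $\alpha=1$ and $\beta=0.75$. It worked reliably but was reported as a heuristic, since it violates $\alpha<1-2\beta$.

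Let $S_0$ be the set of matrices of rank at most $R$. It is closed and semi-algebraic. Near a solution of rank $R$, it coincides with the smooth manifold of rank-$R$ matrices and is therefore prox-regular. Case 2 of Proposition 15 proves local convergence for $\alpha=1$ and every $\beta\in[0,1[$, with no transversality assumption.

For $\beta=0.75$, the bound in case 1 equals $49/32>1$. So the tested parameters give local convergence for any two closed semi-algebraic sets that are prox-regular at a common point.

## 6 Conclusions

Separating the energy from the KL function extends the local convergence theorem of [13] to an energy that weights two consecutive iterates. For iPiano, this gives the step size condition (S), under which attraction to a local minimizer with the KL property is equivalent to the fixed point condition (P). The resulting bounds are optimal for $\mathcal C^2$ smooth parts. They are also optimal for Lipschitz gradients when $-L<m<0$ and $\beta\ge(L+m)/(L-m)$. For convex $g$ and a merely Lipschitz gradient, we have determined the threshold only up to a factor of at most $5/4$, and its exact value is left open.
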